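# The VC Dimension Counts the Parameters of Randomized Convex Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classification problem is often solved by minimizing a convex surrogate loss over $\mathbb R^d$ and decoding the minimizer. Chornomaz, Moran and Waknine asked whether the least possible $d$ is controlled by the VC dimension, which would justify reading the VC dimension as a number of parameters. We settle this question for randomized reductions: on every finite domain, and for every fixed error in $(0,1/2)$, the least dimension is $\Theta(\mathrm{VC})$. Our lower bound allows arbitrary convex losses, including hard constraints. In that generality it is new even for deterministic reductions. It follows from a stability inequality. If $m$ convex functions on $\mathbb R^d$ are added with independent exponential weights, then the squared Hellinger distances between the law of the minimizer and its $m$ leave-one-out versions sum to at most $6d$. The inequality needs no Lipschitz, boundedness or strong convexity assumption.

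**Keywords:** VC dimension, stochastic convex optimization, reductions, stability, Bayesian bootstrap

## 1 Introduction

Let $\mathcal C$ be a class of functions from $\mathcal X$ to $\{\pm1\}$, and let $P$ be a distribution over examples $z=(x,y)$ labeled by a member of $\mathcal C$. A *convex reduction* assigns to each example a convex loss $\ell_z$ on a convex set $W\subseteq\mathbb R^d$, and to each $w\in W$ a classifier $\mathrm{Dec}(w)$. It has error $\beta$ if, for some $\alpha>0$ and every such $P$,
$$
\mathbb E_{z\sim P}\,\ell_z(w)\le\inf_{u\in W}\mathbb E_{z\sim P}\,\ell_z(u)+\alpha
\quad\Longrightarrow\quad
\Pr_{(x,y)\sim P}[\mathrm{Dec}(w)(x)\ne y]\le\beta .
$$
This definition is due to Chornomaz, Moran and Waknine (2025). It covers surrogate losses over fixed features and regularization. If losses may take the value $\infty$, it also covers linear programming and the hard-margin SVM.

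The VC dimension is commonly explained as the number of parameters of a class. To turn this into a theorem about convex reductions, two bounds are needed:
$$
\underbrace{d\gtrsim \mathrm{VC}(\mathcal C)\ \text{ for every reduction}}_{\textbf{necessity}}
\qquad\text{and}\qquad
\underbrace{d\lesssim \mathrm{VC}(\mathcal C)\ \text{ for some reduction}}_{\textbf{sufficiency}} .
$$

Chornomaz et al. proved necessity for deterministic reductions with finite losses, using a Borsuk–Ulam theorem. For losses that take the value $\infty$, they proved it only for *exact* reductions, whose optimal surrogate loss is zero. They asked whether sufficiency holds with some function of the VC dimension. In the cases that their theorems cover, the dimension is also at least the dual VC dimension minus one, so such a function would have to be at least exponential.

In this work we let the surrogate be drawn at random, independently of $P$, as it is in random-feature methods. Sufficiency then holds with a linear bound, and the difficulty moves to necessity. The topological argument chooses the hard distribution after seeing the surrogate, so it no longer applies. Counting bits does not help either, since the minimizer of a one-dimensional quadratic can encode an entire sample.

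We show that this kind of encoding is destroyed by giving the examples random weights. This leads to the following results.

1. With independent exponential weights, convex minimization in $\mathbb R^d$ is stable: the leave-one-out squared Hellinger distances sum to at most $6d$ (Theorem 1). Hence every bounded function of the minimizer and an example generalizes at rate $\sqrt{d/m}$ (Corollary 4).
2. Convex parameters and examples can be exchanged, in both realizable and agnostic learning. A reduction of dimension $d$ gives a learner that uses $O(d/\epsilon^2)$ examples and loses $\epsilon$ in accuracy. A learner that uses $m$ examples gives a randomized reduction of dimension $m$ (Theorems 5 and 8).
3. For a class of VC dimension $V\ge1$ on a finite domain, the least dimension of a randomized reduction with expected error $\beta\in(0,\frac12)$ lies between $\frac14(\frac12-\beta)^2V$ and $4V\lceil 7\ln(2/\beta)\rceil$ (Theorem 9).
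4. For deterministic reductions with hard constraints, the VC lower bound survives without exactness, up to a constant factor at any fixed error below $1/2$. The dual VC lower bound does not (Section 5.4).

We do not decide whether the dimension of *deterministic* reductions is bounded by some function of the VC dimension.

## 2 Related Work

### 2.1 Dimension of Representations

**Linear Classes.** The classical way to count the parameters of a class is its sign-rank, the least dimension in which it embeds into halfspaces. Sign-rank is unbounded already at VC dimension two (Alon, Moran and Yehudayoff, 2016). Kamath, Montasser and Srebro (2020) introduced randomized and approximate variants. Bindua, Hatami, Karimi and Robere (2026) bound approximate sign-rank from below in terms of the VC dimension, and show that it too can be much larger.

**Convex Losses.** The closest work is Chornomaz et al. (2025). Write $\mathrm{VC}^*$ for the dual VC dimension. Their Theorem 1 gives $d\ge\max\{\mathrm{VC},\mathrm{VC}^*-1\}$ for deterministic reductions with finite losses and error below $1/2$. Their Theorem 2 gives $d\ge\max\{\mathrm{VC},\mathrm{VC}^*\}-1$ for exact reductions with infinite losses. Where these theorems apply, their constants are better than ours.

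They also point out an obstacle to arguing through sample complexity: the dimension does not bound the number of examples needed to minimize a convex population loss. Our learner avoids this obstacle, because it need not come close to minimizing the population surrogate.

For losses of bounded range, Feldman, Guzmán and Vempala (2017) obtain lower bounds on convex relaxations from statistical query algorithms. Those bounds depend on the ratio between the range and the accuracy, which is unrestricted here.

### 2.2 Stability

**Convex Programs.** Standard stability bounds for convex learning use Lipschitz losses and strong convexity (Bousquet and Elisseeff, 2002). A different argument applies when the objective is fixed and the examples only impose constraints. Then at most $d$ examples affect the solution when deleted (Gärtner and Welzl, 2001; Calafiore and Campi, 2005). Theorem 1 extends this principle to programs whose objective also depends on the data, where every example may move the solution.

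**Random Perturbations.** Stability of the output *distribution* is preserved by post-processing and implies generalization (Bassily et al., 2016; Raginsky et al., 2016). Feldman and Steinke (2018) use an average leave-one-out form of it, as we do. Exponential weighting is the Bayesian bootstrap of Rubin (1981), which Newton and Raftery (1994) applied to likelihood maximization. Our formula for the density of the minimizer is the change of variables from objective perturbation (Chaudhuri, Monteleoni and Sarwate, 2011). In that work, stability comes from the added noise and from bounds on derivatives. Here the added noise tends to zero, and stability comes from the weights.

## 3 Problem Setting

Throughout, $d\ge1$ and $\|\cdot\|$ is the Euclidean norm.

- A **task** consists of a finite set $\mathcal Z$ of examples, a finite set $\mathcal H$ of hypotheses, a nonempty class $\mathcal C\subseteq\mathcal H$, and a cost $c:\mathcal H\times\mathcal Z\to[0,1]$. We write $L_P(h)=\mathbb E_{z\sim P}\,c(h,z)$. The *excess* of $h$ is $L_P(h)-\min_{f\in\mathcal C}L_P(f)$.
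- In an **agnostic** task, every distribution on $\mathcal Z$ is admissible. In a **realizable** task, $P$ is admissible if $L_P(f)=0$ for some $f\in\mathcal C$.
- A **program** $r$ of dimension $d$ consists of a nonempty convex set $W\subseteq\mathbb R^d$, convex functions $\ell_z:W\to[0,\infty]$, and an arbitrary map $\mathrm{Dec}:W\to\mathcal H$. Put $\ell_P=\sum_{z:P(z)>0}P(z)\ell_z$. A point $w$ *solves* $P$ if $\ell_P(w)\le\inf_W\ell_P+1$. Let $e(r,P)$ be the largest excess of $\mathrm{Dec}(w)$ over the points that solve $P$.
- A **randomized reduction** with error $\beta$ is a distribution on a countable set of programs of dimension $d$, such that $\mathbb E_r\,e(r,P)\le\beta$ for every admissible $P$. It is **deterministic** if it uses a single program.

Binary classification is the realizable task with $\mathcal Z=\mathcal X\times\{\pm1\}$, $\mathcal H=\{\pm1\}^{\mathcal X}$ and the zero-one cost.

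**Remark.** Fixing $\alpha=1$ loses nothing, since the losses can be rescaled. If $\ell_P\equiv\infty$, then every point solves $P$. Countability serves only to avoid questions of measurability.

For probability measures $\nu,\nu'$, let $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2\in[0,2]$. We use the following standard facts. The Hellinger distance $H$ is a metric, and it does not increase when the same measurable map is applied to both measures. Its square is jointly convex, and jointly lower semicontinuous under weak convergence. Finally, for measurable $\phi$ with values in $[0,1]$,
$$
|\mathbb E_\nu\phi-\mathbb E_{\nu'}\phi|\le H(\nu,\nu'),
\qquad
\big|\sqrt{\mathbb E_\nu\phi}-\sqrt{\mathbb E_{\nu'}\phi}\big|\le H(\nu,\nu'). \tag{1}
$$

We also use the theorem of Prékopa (1973): if $F(s,t)\ge0$ is jointly log-concave, then $s\mapsto\int F(s,t)\,dt$ is log-concave.

## 4 Stability of Randomly Weighted Minimization

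Let $K\subseteq\mathbb R^d$ be nonempty, closed and convex. Let $f_1,\dots,f_m:K\to[0,\infty]$ be convex and lower semicontinuous. For $p\in(0,\infty)^m$, define
$$
w(p)=\operatorname*{argmin}_{w\in K}\sum_{j}p_jf_j(w),
\qquad
w^{-i}(p)=\operatorname*{argmin}_{w\in K}\sum_{j\ne i}p_jf_j(w),
$$
taking the minimizer of least norm in each case. We assume that these minima are attained, which is automatic when $K$ is compact.

Draw $p_1,\dots,p_m$ independently from the exponential distribution with mean one. Let $\nu$ be the law of $w(p)$, let $\nu_i^-$ be the law of $w^{-i}(p)$, and let
$$
\nu_i^+(A)=\mathbb E\big[p_i\,\mathbf 1\{w(p)\in A\}\big].
$$
Since $te^{-t}$ is the density of a sum of two exponentials, $\nu_i^+$ is the law of the minimizer when $f_i$ is listed twice.

**Theorem 1.** *In this setting,*
$$
\sum_{i=1}^mH^2(\nu_i^+,\nu_i^-)\le4d
\qquad\text{and}\qquad
\sum_{i=1}^mH^2(\nu,\nu_i^-)\le6d .
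$$

Both bounds are optimal up to the constant. If $K=\mathbb R^d$, $m=d$, and $f_i$ is the constraint $w_i\ge1$, then both sums equal $2d$.

Random weights are necessary. With equal weights and $f_j(w)=(w-(m+1)^{z_j})^2$ for positive integers $z_j$, the minimizer determines the multiset $\{z_1,\dots,z_m\}$.

We first study linear measurements of the weights, then prove the theorem for smooth losses, and finally pass to a limit.

### 4.1 Linear Measurements of Exponential Weights

For an exponential variable of any rate, the mean times the density at zero equals one. The next lemma shows that conditioning on $d$ noisy linear measurements lowers these products by at most $d$ in total, whatever values are observed.

**Lemma 2.** *Let $G\in\mathbb R^{d\times n}$ and $b\in\mathbb R^d$. Let $t\in[0,\infty)^n$ have density $\rho$ proportional to $e^{-U(t)}$, where*
$$
U(t)=\sum_jt_j+\tfrac12\|b+Gt\|^2 .
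$$
*Let $\mu_j$ be the mean of $t_j$, and let $\eta_j$ be its marginal density at $0$. Then $\mu_j\eta_j\le1$ for every $j$, and*
$$
\sum_{j=1}^n(1-\mu_j\eta_j)\le d .
$$

**Proof.** By Prékopa's theorem, $S(s)=\Pr[t_j\ge s]$ is log-concave. We have $S(0)=1$, and the right derivative of $S$ at $0$ is $-\eta_j$. Hence $S(s)\le e^{-\eta_js}$ for $s\ge0$. Integrating gives $\mu_j\le1/\eta_j$.

Next, integrate $\partial_j[(t_j-\mu_j)\rho]$ over the orthant. The only boundary term is at $t_j=0$, so
$$
\mu_j\eta_j=1-\mathbb E\big[(t_j-\mu_j)\,\partial_jU\big].
$$
Put $Y=b+Gt$, and let $g_j$ be column $j$ of $G$. Then $\partial_jU=1+\langle g_j,Y\rangle$. Summing over $j$,
$$
\sum_j(1-\mu_j\eta_j)=\mathbb E\langle Y-\mathbb EY,\,Y\rangle=\operatorname{tr}\operatorname{Cov}(Y).
$$

It remains to show that $\operatorname{Cov}(Y)\preceq I$. This is a case of the inequality of Brascamp and Lieb (1976), and it has a short proof. By Prékopa's theorem,
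$$
\Psi(y)=\ln\int_{[0,\infty)^n}\exp\Big(-\sum_jt_j-\tfrac12\|b+Gt-y\|^2\Big)\,dt
$$
is concave. Also $\Psi(y)-\Psi(0)=\ln\mathbb E\,e^{\langle y,Y\rangle}-\frac12\|y\|^2$. So the Hessian of $\Psi$ at zero is $\operatorname{Cov}(Y)-I$, and it is negative semidefinite. $\blacksquare$

### 4.2 Smooth Losses

The first-order condition at a given point is a system of $d$ linear equations in the weights. However, conditioning on the minimizer also introduces a Jacobian. We handle it by expanding it into monomials, each of which involves at most $d$ weights.

**Lemma 3.** *Let $f_1,\dots,f_m:\mathbb R^d\to\mathbb R$ be convex and $C^\infty$, and let $R$ be strongly convex and $C^\infty$. Let $\xi\sim N(0,I)$ be independent of $p$. Define $\nu,\nu_i^-,\nu_i^+$ as above, using the objective*
$$
R(w)+\sum_jp_jf_j(w)-\langle\xi,w\rangle
$$
*on $\mathbb R^d$. Then both inequalities of Theorem 1 hold.*

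**Proof.** For $p\in[0,\infty)^m$, put $F_p=R+\sum_jp_jf_j$. By strong convexity, $\nabla F_p$ is a diffeomorphism of $\mathbb R^d$, and the minimizer is $(\nabla F_p)^{-1}(\xi)$. Its density given $p$ is therefore
$$
\gamma(\nabla F_p(w))\,\det\nabla^2F_p(w),
$$
where $\gamma$ is the standard Gaussian density.

Write $\nabla^2R(w)$ and each $\nabla^2f_j(w)$ as a sum of positive semidefinite matrices of rank one. The Cauchy–Binet formula gives
$$
\det\nabla^2F_p(w)=\sum_{a}C_a(w)\,p^a,\qquad C_a(w)\ge0 .
$$
Here $a$ ranges over the vectors in $\mathbb Z_{\ge0}^m$ with $\sum_ja_j\le d$, and $p^a=\prod_jp_j^{a_j}$ with $0^0=1$. The coefficients $C_a$ are polynomials in the entries of the Hessians, so they are continuous.

We may thus add a latent variable $a$ to the pair $(p,w)$, with joint density
$$
\rho(p,w,a)=C_a(w)\,p^a\,e^{-\sum_jp_j}\,\gamma\Big(\nabla R(w)+\sum_jp_j\nabla f_j(w)\Big).
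$$
Let $q(w,a)=\int\rho\,dp$. This is positive exactly when $C_a(w)>0$. On that set, define
$$
\mu_i(w,a)=\frac{\int p_i\,\rho\,dp}{q(w,a)},
\qquad
\eta_i(w,a)=\frac{\int\rho|_{p_i=0}\,\prod_{j\ne i}dp_j}{q(w,a)} .
$$
Deleting $f_i$ is the same as setting $p_i=0$. So $\nu$, $\nu_i^+$ and $\nu_i^-$ are the $w$-marginals of $q$, $\mu_iq$ and $\eta_iq$. In particular,
$$
\mathbb E_q\mu_i=\mathbb E_q\eta_i=1. \tag{2}
$$

Put $\delta_i=1-\mu_i\eta_i$. We claim that, at every $(w,a)$ with $q(w,a)>0$,
$$
0\le\delta_i\le1,\qquad\sum_i\delta_i\le2d. \tag{3}
$$
If $a_i>0$, then $\eta_i=0$ and $\delta_i=1$. There are at most $d$ such indices.

For the other indices, apply Lemma 2 with $b=\nabla R(w)$ and with the matrix $G$ that has $1+a_j$ copies of the column $\nabla f_j(w)$, for each $j$. The sum of $1+a_j$ independent exponentials has density proportional to $s^{a_j}e^{-s}$. Hence, summing the coordinates of $t$ within each group of copies gives the conditional law of $p$ given $(w,a)$. When $a_i=0$, group $i$ is a single coordinate, with mean $\mu_i$ and density $\eta_i$ at zero. All terms of the sum in Lemma 2 are nonnegative, so these indices have $\delta_i\in[0,1]$ and contribute at most $d$. This proves (3).

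Passing to marginals does not increase $H$. Using (2), and $\sqrt{x}\ge x$ on $[0,1]$,
$$
H^2(\nu_i^+,\nu_i^-)\le\mathbb E_q(\sqrt{\mu_i}-\sqrt{\eta_i})^2
=2-2\,\mathbb E_q\sqrt{\mu_i\eta_i}\le2\,\mathbb E_q\delta_i .
$$
Summing over $i$ gives the first inequality.

For the second, note that all $\mu,\eta\ge0$ with $\mu\eta\le1$ satisfy
$$
(\sqrt\eta-1)^2\le\mu+\eta-2+3(1-\mu\eta).
$$
This is clear when $\eta=0$. Otherwise, the right side is affine in $\mu\in[0,1/\eta]$. Its values at the endpoints are $\eta+1$ and $(\sqrt\eta-1)^2(\sqrt\eta+1)^2/\eta$, and both are at least the left side. Taking expectations and using (2), we get $H^2(\nu,\nu_i^-)\le3\,\mathbb E_q\delta_i$. Now sum over $i$. $\blacksquare$

### 4.3 General Convex Losses

The constants in Lemma 3 do not depend on the functions, so we can remove the smoothness, the noise and the regularizer.

**Proof of Theorem 1.** Suppose first that the convex sets $\{f_j<\infty\}$ have no common point. By Helly's theorem, some subfamily of at most $d+1$ of them has no common point. For $i$ outside this subfamily, both objectives are identically $\infty$. Then both $w(p)$ and $w^{-i}(p)$ equal the point of least norm in $K$. So each sum is at most $2(d+1)\le4d$.

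Now suppose that there is a common point. Extend each $f_j$ by $\infty$ outside $K$, and let $f_0$ be $0$ on $K$ and $\infty$ elsewhere. Each of $f_0,\dots,f_m$ is proper, closed and convex. So $f_j=\sup_{s\ge1}A_{j,s}$ for some affine functions $A_{j,s}$, and we may take $A_{j,1}=0$. Define
$$
f_j^{k}=\frac1k\ln\sum_{s\le k}e^{kA_{j,s}} .
$$
These functions are smooth, convex and nonnegative, and
$$
\max_{s\le k}A_{j,s}\le f_j^k\le f_j+\frac{\ln k}{k}. \tag{4}
$$

Fix $\lambda>0$ and put $F=f_0+\sum_jp_jf_j$. Let $w_\lambda$ be the unique minimizer of $\lambda\|w\|^2+F$. Let $w_{\lambda,k}$ minimize
$$
\lambda\|w\|^2+f_0^k(w)+\sum_jp_jf_j^k(w)-\frac1k\langle\xi,w\rangle .
$$
After multiplying this objective by $k$, Lemma 3 applies to $w_{\lambda,k}$.

Fix $p$ and $\xi$, and let $k\to\infty$. By the upper bound in (4), the minimum value is at most $\lambda\|w_\lambda\|^2+F(w_\lambda)+o(1)$. Since the functions $f_j^k$ are nonnegative, the sequence $w_{\lambda,k}$ is bounded. By the lower bound in (4), every limit point $u$ satisfies $\lambda\|u\|^2+F(u)\le\lambda\|w_\lambda\|^2+F(w_\lambda)$. Hence $w_{\lambda,k}\to w_\lambda$.

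Next, comparing $w_\lambda$ with $w(p)$ gives
$$
\|w_\lambda\|\le\|w(p)\|,\qquad F(w_\lambda)\le F(w(p))+\lambda\|w(p)\|^2 .
$$
By lower semicontinuity, every limit point of $w_\lambda$ as $\lambda\to0$ minimizes $F$ and has norm at most $\|w(p)\|$. So $w_\lambda\to w(p)$.

The same two limits hold when term $i$ is deleted. In particular, $w(p)$ and $w^{-i}(p)$ are measurable. By dominated convergence, all $2m+1$ laws converge weakly in each limit. The theorem follows from the lower semicontinuity of $H^2$. $\blacksquare$

### 4.4 Generalization

Theorem 1 controls every bounded way of scoring the minimizer, including scores unrelated to the losses.

**Corollary 4.** *Let $K\subseteq\mathbb R^d$ be nonempty, compact and convex, and let $\ell_z:K\to[0,\infty]$ be convex and lower semicontinuous for each $z\in\mathcal Z$. Draw $z,z_1,\dots,z_m$ independently from $P$, and let $w=w(p)$ for $f_i=\ell_{z_i}$. Then, for every measurable $\phi:K\times\mathcal Z\to[0,1]$,*
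$$
\Bigg|\sqrt{\mathbb E\,\phi(w,z)}-\sqrt{\mathbb E\,\frac1m\sum_i\phi(w,z_i)}\Bigg|\le\sqrt{\frac{24d}{m}} .
$$

**Proof.** Let $I$ be a uniform index in $[m]$. By Theorem 1 and joint convexity, the laws of $(w,z_I)$ and $(w^{-I},z_I)$ are at Hellinger distance at most $\sqrt{6d/m}$. The same holds for $(w,z)$ and $(w^{-I},z)$. The pairs $(w^{-I},z_I)$ and $(w^{-I},z)$ have the same law. Apply the triangle inequality and (1). $\blacksquare$

For example, if the sampled constraints are always jointly feasible, then $w$ violates a fresh constraint with probability at most $24d/m$. This is the rate of Calafiore and Campi (2005), up to a constant, and here the objective may depend on the sample.

## 5 The Dimension of Convex Reductions

We first convert reductions into learners and learners into reductions, for an arbitrary task. We then specialize to binary classification.

### 5.1 From Parameters to Examples

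**Theorem 5.** *Suppose that a task has a randomized reduction of dimension $d$ and error $\beta$. Then, for every $m\ge1$, some learner that uses $m-1$ independent examples has expected excess at most $\beta+2\sqrt{d/m}$ on every admissible distribution.*

A program need not have closed losses, attained minima or a measurable decoder. The following lemma deals with all three.

**Lemma 6.** *For every program, there are a polytope $K\subseteq W$, convex lower semicontinuous functions $\hat\ell_z:K\to[0,\infty]$, and a Borel map $\pi:K\to W$ with finite range, with the following property. For every distribution $P$, if $w$ minimizes $\hat\ell_P$ over $K$, then $\pi(w)$ solves $P$.*

**Proof.** For nonempty $S\subseteq\mathcal Z$, let $W_S=\{w\in W:\ell_z(w)<\infty\text{ for all }z\in S\}$. Suppose that $W_S\neq\emptyset$. On the closed simplex of distributions over $S$, define $v_S(P)=\inf_{W_S}\ell_P$.

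The losses are nonnegative, so $P'\ge(1-\delta)P$ implies $v_S(P')\ge(1-\delta)v_S(P)$. Hence $v_S$ is lower semicontinuous. The sets $\{P:\ell_P(u)<v_S(P)+\frac12\}$, for $u\in W_S$, therefore form an open cover of the simplex. Choose a finite subcover.

Let $E$ consist of the chosen points for all $S$, together with one arbitrary point of $W$. Put $K=\operatorname{conv}E$ and
$$
\hat\ell_z(w)=\min\Big\{\sum_u\theta_u\ell_z(u)\ :\ \theta\text{ is a distribution on }E\cap W_{\{z\}},\ \sum_u\theta_uu=w\Big\},
$$
where $\min\emptyset=\infty$. This function is polyhedral, and its finite values are bounded. By convexity $\hat\ell_z\ge\ell_z$, and equality holds on $E$. Taking $S$ to be the support of $P$ gives $\min_K\hat\ell_P\le\inf_W\ell_P+\frac12$. This also holds when $W_S=\emptyset$, because the right side is then infinite.

Finally, partition $K$ into finitely many Borel sets according to the vector $(\lfloor2\hat\ell_z(w)\rfloor)_{z\in\mathcal Z}$, with $\lfloor\infty\rfloor=\infty$. Let $\pi$ send each set to one of its points. Then $\ell_z(\pi(w))\le\hat\ell_z(w)+\frac12$ for every $z$, which proves the claim. $\blacksquare$

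For a program $r$, define a learner $A_r$ as follows. Given $S=(z_1,\dots,z_m)$, it draws exponential weights $p$, finds the minimizer $w$ of least norm of $\sum_ip_i\hat\ell_{z_i}$ over $K$, and returns $\mathrm{Dec}(\pi(w))$.

Let $P_{S,p}=\sum_ip_i\delta_{z_i}/\sum_ip_i$ be the weighted empirical distribution, and let $S^{-i}$ be $S$ without its $i$th entry.

**Lemma 7.** *For every program $r$ of dimension $d$ and every $S\in\mathcal Z^m$,*
$$
\frac1m\sum_{i=1}^m\mathbb E\,c(A_r(S^{-i}),z_i)\le\mathbb E_p\Big[e(r,P_{S,p})+\min_{f\in\mathcal C}L_{P_{S,p}}(f)\Big]+2\sqrt{\frac dm}.
$$

**Proof.** Apply Theorem 1 with $f_i=\hat\ell_{z_i}$, and put $\phi_i(w)=c(\mathrm{Dec}(\pi(w)),z_i)$. The left side equals $\frac1m\sum_i\mathbb E_{\nu_i^-}\phi_i$. By (1) and Cauchy–Schwarz, it is at most
$$
\frac1m\sum_i\mathbb E_{\nu_i^+}\phi_i+2\sqrt{d/m}.
$$

The total weight $T=\sum_ip_i$ has mean $m$ and is independent of $p/T$. The minimizer depends only on $p/T$. Therefore
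$$
\frac1m\sum_i\mathbb E_{\nu_i^+}\phi_i=\mathbb E\sum_i\frac{p_i}T\phi_i(w(p))=\mathbb E\,L_{P_{S,p}}\big(\mathrm{Dec}(\pi(w(p)))\big).
$$
By Lemma 6, $\pi(w(p))$ solves $P_{S,p}$. The definition of $e$ completes the proof. $\blacksquare$

**Proof of Theorem 5.** The learner draws $r$ and runs $A_r$. Fix an admissible $P$, and average Lemma 7 over $r$ and $S\sim P^m$. The left side becomes the expected cost of the learner trained on $m-1$ examples.

The support of $P_{S,p}$ lies in the support of $P$. So $P_{S,p}$ is admissible, and $\mathbb E_r\,e(r,P_{S,p})\le\beta$. For each fixed $f$, we have $\mathbb E\,L_{P_{S,p}}(f)=L_P(f)$. Hence the expected minimum on the right side is at most $\min_{f\in\mathcal C}L_P(f)$. $\blacksquare$

### 5.2 From Examples to Parameters

A quantile at a uniformly random level is a random example, and quantiles minimize a convex loss (Koenker and Bassett, 1978). So one coordinate can hold one example. We show that this remains true when the examples are drawn adaptively.

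A *$T$-draw procedure* works in $T$ steps. Given the earlier examples $u\in\mathcal Z^{t-1}$, it chooses a function $\omega^u:\mathcal Z\to(0,1]$ and receives an example from the distribution proportional to $\omega^u(z)P(z)$. At the end it returns a hypothesis determined by the examples. We also allow finite mixtures of such procedures. Since $\mathcal Z$ and $\mathcal H$ are finite, this includes every randomized learner that uses $T$ independent examples.

**Theorem 8.** *Suppose that a $T$-draw procedure has expected excess at most $\beta$ on every admissible distribution. Then, for every $\delta>0$, there is a randomized reduction of dimension $T$ and error $\beta+\delta$, whose losses are finite and piecewise linear.*

**Proof.** We simulate each deterministic procedure in the mixture. Identify $\mathcal Z$ with $[n]$, and fix an integer $M\ge8nT/\delta$. Draw $U_1,\dots,U_T$ independently and uniformly from $(0,1)$, and put $\tau_t=\lfloor MU_t\rfloor/M$. The program will depend only on $\tau$. For $u\in[n]^{t-1}$ and $v\in[1,n]$, define
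$$
k_z^u(v)=\omega^u(z)\max\{\tau_t(z-v),\,(1-\tau_t)(v-z)\}.
$$

Fix $P$. Generate a run $u^*$ of the procedure by setting $u_t^*=\min\{j:F_t(j)\ge U_t\}$, where $F_t$ is the distribution function of the reweighted distribution at step $t$. Call the run *good* if $|U_t-F_t(j)|>2/M$ for all $t$ and $j$. Since $F_t$ is determined by $U_1,\dots,U_{t-1}$, the run is good with probability at least $1-4nT/M$.

For $u=u^*_{<t}$, the function $k_P^u=\mathbb E_{z\sim P}\,k_z^u$ has slope $(\mathbb E_P\,\omega^u)(F_t(j)-\tau_t)$ on $(j,j+1)$. Let $s=\min_{u,z}\omega^u(z)/M$. On a good run, this slope is at most $-s$ for $j<u_t^*$ and at least $s$ for $j\ge u_t^*$. Thus
$$
k_P^u(v)\ge k_P^u(u_t^*)+s|v-u_t^*|. \tag{5}
$$

We now combine the steps into one convex loss. For $x\in[1,n]^{t-1}$, put
$$
J_{t,z}(x,v)=\max_{u\in[n]^{t-1}}\Big[k_z^u(v)+n\big(2\langle u,x\rangle-\|u\|^2\big)\Big].
$$
This function is jointly convex and piecewise linear. The term for $u=(1,\dots,1)$ shows that it is nonnegative. We have $0\le k_z^u\le n$ and $2\langle u,x\rangle-\|u\|^2=\|x\|^2-\|x-u\|^2$. So, at an integer point $x$, the maximum is attained at $u=x$:
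$$
J_{t,z}(x,v)=k_z^x(v)+n\|x\|^2. \tag{6}
$$

Let $B$ be a common Lipschitz constant of the functions $J_{t,z}$ in $x$, for the $\ell_1$ norm. Set $\Phi_{0,z}=0$ and
$$
\Phi_{t,z}(w_{\le t})=(1+B/s)\,\Phi_{t-1,z}(w_{<t})+J_{t,z}(w_{<t},w_t)/s .
$$
None of these functions depends on $P$. On a good run, (5) and (6) give
$$
J_{t,P}(w_{<t},w_t)-J_{t,P}(u^*_{<t},u_t^*)\ge s|w_t-u_t^*|-B\|w_{<t}-u^*_{<t}\|_1 ,
$$
where the subscript $P$ again denotes the average over $z$. By induction on $t$,
$$
\Phi_{t,P}(w_{\le t})-\Phi_{t,P}(u^*_{\le t})\ge\|w_{\le t}-u^*_{\le t}\|_1 .
$$

Take $W=[1,n]^T$ and $\ell_z=3\Phi_{T,z}$. The decoder rounds $w$ to a nearest integer vector and returns the procedure's output on those examples. On a good run, every point that solves $P$ is within $1/3$ of $u^*$, so it is rounded to $u^*$. An excess always lies in $[-1,1]$, so the other runs add at most $8nT/M\le\delta$ to the expected excess. $\blacksquare$

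### 5.3 Binary Classification

For $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$, let $D_\beta(\mathcal C)$ be the least dimension of a randomized reduction with error $\beta$.

**Theorem 9.** *Let $\mathcal X$ be finite, let $\mathcal C$ have VC dimension $V\ge1$, and let $0<\beta<\frac12$. Then*
$$
\frac14\Big(\frac12-\beta\Big)^2V\ \le\ D_\beta(\mathcal C)\ \le\ 4V\Big\lceil7\ln\frac2\beta\Big\rceil .
$$
*The lower bound allows losses that take the value $\infty$. The upper bound uses only finite losses. In particular, $V/64\le D_{1/4}(\mathcal C)\le60V$.*

**Proof.** For the lower bound, take a reduction of dimension $d$ and a shattered set $x_1,\dots,x_V$. Draw independent uniform labels $y_i$, and let $S=((x_i,y_i))_{i\le V}$. The hypothesis $A_r(S^{-i})$ is independent of $y_i$, so it errs on $(x_i,y_i)$ with probability $1/2$. Every $P_{S,p}$ is realizable. Averaging Lemma 7 over the labels and over $r$ gives
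$$
\frac12\le\beta+2\sqrt{d/V},
$$
which is the lower bound.

For the upper bound, we use the one-inclusion learner of Haussler, Littlestone and Warmuth (1994). From $m$ examples, it has expected error at most $V/(m+1)$ on every realizable distribution. We boost it with a fixed step size, following Freund and Schapire (1997).

Run $N=\lceil7\ln(2/\beta)\rceil$ rounds. Let $n_t(z)$ be the number of hypotheses from the first $t$ rounds that are correct on $z$. In round $t$, draw $4V$ examples with weight function $3^{-n_{t-1}(z)}$, and apply the one-inclusion learner. At the end, return the majority vote.

The reweighted distribution is realizable, so the new hypothesis has expected error at most $1/4$ on it. In each round, the conditional expectation of the potential $\mathbb E_{z\sim P}\,3^{-n_t(z)}$ is therefore at most $\frac14+\frac34\cdot\frac13=\frac12$ times its previous value. If the majority errs on $z$, then $n_N(z)\le N/2$. So the expected error is at most
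$$
3^{N/2}\,2^{-N}\le e^{-N/7}\le\beta/2 .
$$
This is a $4VN$-draw procedure. Apply Theorem 8 with $\delta=\beta/2$. $\blacksquare$

The lower bound only involves a finite shattered set, so it holds on infinite domains as well.

### 5.4 Deterministic Reductions with Hard Constraints

A deterministic reduction is a special case of a randomized one. So Theorem 9 removes the exactness assumption from the VC part of Theorem 2 of Chornomaz et al. (2025), at the cost of a constant factor for each fixed $\beta<1/2$. We finish by showing that exactness cannot be removed from the dual VC part.

**Proposition 10.** *Let $\mathcal C$ be a class on a finite domain, with $|\mathcal C|\ge2$. Then $\mathcal C$ has a deterministic reduction with error $0$ in dimension $L=\lfloor\log_2|\mathcal C|\rfloor$, with losses that may take the value $\infty$.*

**Proof.** The halving algorithm makes at most $L$ mistakes on any realizable sequence (see Littlestone, 1988). Identify $\mathcal Z$ with $[n]$. For a sequence $u$ over $\{0,\dots,n\}$, let $h_u$ be its hypothesis after seeing the nonzero entries of $u$. If these entries are not realizable, choose $h_u$ arbitrarily. Put $\iota_z(u)=z$ if $h_u$ errs on $z$, and $\iota_z(u)=0$ otherwise.

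For a realizable $P$, define $u_t^*=\max_{z:P(z)>0}\iota_z(u^*_{<t})$ for $t\le L$. Then $h_{u^*}$ has error zero on $P$. Indeed, if some $u_t^*$ is zero, the hypothesis is already correct on the support and does not change afterwards. Otherwise $L$ mistakes have been made, and no further mistake is possible.

Encode sequences injectively as nonnegative integer vectors by
$$
x(u_{\le t})=\big(x(u_{<t}),\ u_t+n\|x(u_{<t})\|^2\big),
$$
starting from the empty vector. Define the convex functions
$$
g_{t,z}(v)=\max_{u\in\{0,\dots,n\}^{t-1}}\Big[\iota_z(u)+n\big(2\langle x(u),v\rangle-\|x(u)\|^2\big)\Big].
$$
As in (6), $g_{t,z}(x(u))=\iota_z(u)+n\|x(u)\|^2$. Let $B$ be a common Lipschitz constant of these functions for the $\ell_1$ norm. On $W=[0,\infty)^L$, put
$$
\ell_z(w)=\begin{cases}3\sum_t(1+2B)^{L-t}w_t&\text{if }w_t\ge g_{t,z}(w_{<t})\text{ for all }t,\\ \infty&\text{otherwise.}\end{cases}
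$$

The point $x^*=x(u^*)$ satisfies $x_t^*=\max_{z:P(z)>0}g_{t,z}(x^*_{<t})$, so $\ell_P(x^*)<\infty$. Take any $w$ with $\ell_P(w)<\infty$, and put $\Delta=w-x^*$. The constraints give $\Delta_t\ge-B\|\Delta_{<t}\|_1$. Hence
$$
\|\Delta_{\le t}\|_1\le\Delta_t+(1+2B)\|\Delta_{<t}\|_1 .
$$
Iterating gives $3\|\Delta\|_1\le\ell_P(w)-\ell_P(x^*)$. So every point that solves $P$ rounds to $x^*$. The decoder recovers $u^*$ and returns $h_{u^*}$. $\blacksquare$

The class of the $k$ coordinate functions on $\{\pm1\}^k$ has dual VC dimension $k$. By the theorems of Chornomaz et al., a deterministic reduction for it needs dimension at least $k-1$ if the losses are finite or the reduction is exact. By Proposition 10, dimension $\lfloor\log_2k\rfloor$ suffices when both restrictions are dropped.

Our upper bounds count parameters only. The programs may have very large coefficients and descriptions, and we make no claim about running time. We also do not know whether the factor $\ln(1/\beta)$ in Theorem 9 is needed as $\beta\to0$.

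## References

- N. Alon, S. Moran and A. Yehudayoff. Sign rank versus VC dimension. *COLT*, 2016.
- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
- R. Bindua, H. Hatami, H. Karimi and R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 1976.
- G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 2005.
- K. Chaudhuri, C. Monteleoni and A. D. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.
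- B. Chornomaz, S. Moran and T. Waknine. On reductions and representations of learning problems in Euclidean spaces. *STOC*, 2025. arXiv:2411.10784.
- V. Feldman, C. Guzmán and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017. arXiv:1512.09170.
- V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. *COLT*, 2018.
- Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.
- D. Haussler, N. Littlestone and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
- P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
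- R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 1978.
- N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.
- M. A. Newton and A. E. Raftery. Approximate Bayesian inference with the weighted likelihood bootstrap. *Journal of the Royal Statistical Society B*, 1994.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.
- M. Raginsky, A. Rakhlin, M. Tsao, Y. Wu and A. Xu. Information-theoretic analysis of stability and bias of learning algorithms. *IEEE Information Theory Workshop*, 2016.
- D. B. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 1981.
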